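\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PM}{\mathcal{P}_{\mathcal{M}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Multiscale Momentum Tracking on Compact Submanifolds: Volume Growth Replaces the Spectral Gap When Data Are Well Mixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication bounds for distributed non-convex optimization are usually stated through the inverse spectral gap $\chi$, and a factor $\chi^{1/2}$ is unavoidable in the worst case. We show that volume growth takes over this role when the data are mixed, meaning that the average Hessian of any ball of $V$ agents is within $\mathcal{O}(V^{-1/2})$ of the global Hessian. On a compact $d$-dimensional submanifold, arbitrary $C^3$ local functions become mixed when assigned to the agents at random, at the price of a factor $\tilde{\mathcal{O}}(\sqrt d)$ in the constant. Let $V_r$ count the agents within $r$ hops of a root. For mixed data on a static network and small $\eps$, momentum tracking along a spanning tree reaches gradient norm $\eps$ in $\mathcal{O}(\kappa_1\eps^{-2})$ rounds, where $\kappa_1=\sum_rV_r^{-1/2}$. With Lipschitz Hessians and Hessian-vector products, a momentum of fractional order needs $\tilde{\mathcal{O}}(\kappa_2\eps^{-7/4})$ rounds, where $\kappa_2^2=\sum_r(r+1)V_r^{-1/2}$. Up to logarithms, these factors are at most $\chi^{1/4}$ and $\chi^{3/8}$. On grids of dimension above two and above four, respectively, they are independent of the network size. For zero-respecting algorithms we prove lower bounds, on spheres of large dimension and radius, that match both rates up to logarithms whenever balls of equal radius in the network have comparable size.
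\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Compact submanifold, Momentum tracking, Communication complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} data are spread over a large network, much of the running time of an optimization method is spent waiting for distant agents. This paper asks how much of that waiting is necessary. Let $\M\subset\R^N$ be a compact submanifold. We consider
\begin{equation}\label{problem}
\min\ \frac1n\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n\in\M ,
\end{equation}
where $f_i$ is known only to agent $i$ of a connected graph. Distributed eigenvalue computation is the standard example.

Gradient tracking reaches gradient norm $\eps$ for (\ref{problem}) in $\mathcal{O}(\eps^{-2})$ iterations \cite{chen21,deng23}, and one consensus step per iteration is enough \cite{hu24,wu25}. Ref.~\cite{source} brought the momentum tracking of \cite{takezawa} to this setting, with the aim of converging faster. It states a bound $\mathcal{O}((1-\beta)/(\alpha K))$ on the squared gradient after $K$ iterations. Its step-size condition forces $\alpha=\mathcal{O}((1-\beta)^2)$, however, so the guarantee does not improve as $\beta\to1$. Its conclusion asks for acceleration mechanisms with better rates.

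Two limits on such mechanisms are known in Euclidean space. The first concerns accuracy. The dimension-free rate $\eps^{-2}$ is optimal for Lipschitz gradients \cite{carmon20}. For Lipschitz Hessians the optimal rate is $\eps^{-7/4}$ up to logarithms \cite{carmon17,zhou26}, and it is attained on manifolds by a centralized method \cite{criscitiello}. The second limit concerns the network. If $\chi$ is the inverse spectral gap, the worst-case number of rounds carries a factor $\chi^{1/2}$ \cite{scaman,sun,lu}. Similarity between local Hessians can replace the smoothness constant \cite{arjevani,hendrikx}, but the factor $\chi^{1/2}$ remains \cite{tian}.

The network lower bounds put one function on one side of the graph and another on the far side. If data are unrelated to position, as in the experiments of \cite{source}, then every ball of agents is a sample of the network, and larger balls are better samples. Effects of this kind are known for averaging \cite{berthier} and for reducing stochastic gradient noise \cite{vogels22}. We determine their consequence for the communication complexity of (\ref{problem}). Table~\ref{summary} shows the resulting network factors.

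\begin{table}[t]
\caption{Order of the network factor in the number of rounds. Logarithms are omitted in the first row, which gives upper bounds.}
\label{summary}
\centering
\begin{tabular}{lccc}
\hline
Network & $\chi^{1/2}$ & Mixed, $\eps^{-2}$ & Mixed, $\eps^{-7/4}$\\
\hline
Any & $\chi^{1/2}$ & $\chi^{1/4}$ & $\chi^{3/8}$\\
Ring & $n$ & $n^{1/2}$ & $n^{3/4}$\\
2-D grid & $n^{1/2}$ & $\log n$ & $n^{1/4}$\\
3-D grid & $n^{1/3}$ & $1$ & $n^{1/12}$\\
4-D grid & $n^{1/4}$ & $1$ & $\sqrt{\log n}$\\
$\nu$-D grid, $\nu\ge5$ & $n^{1/\nu}$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution}

\begin{enumerate}
\item We introduce a momentum tracker whose weights follow the volume growth of the network. It gives an $\eps^{-2}$ method and, with Lipschitz Hessians and Hessian-vector products, an $\eps^{-7/4}$ method. Their leading terms depend on the network only through how well balls around a root approximate the global Hessian (Theorems~\ref{thm1} and~\ref{thm2}).
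\item We show that a random assignment of arbitrary $C^3$ functions is mixed, with a constant of order $\sqrt d$ up to logarithms (Theorem~\ref{thm3}). This yields the factors in Table~\ref{summary}.
\item We prove lower bounds for zero-respecting algorithms that hold for every assignment of the hard functions (Theorem~\ref{thm4}). They use spheres of large dimension and radius. On homogeneous networks they match the upper bounds up to logarithms (Corollary~\ref{cor}).
\end{enumerate}

Several ingredients are borrowed. Sums are relayed along a tree as in \cite{vogels21}, and the tracker telescopes like nested variance reduction \cite{nested}. Uniform concentration of Hessians underlies statistical preconditioning \cite{hendrikx}. Using a fractional order to keep a phase margin goes back to Bode \cite{bode}, and Ref.~\cite{yarotsky} used this idea to accelerate stochastic gradient descent. Our outer loop is a standard Newton or negative-curvature iteration \cite{carmon17,royer}. The lower bound separates the links of a chain \cite{carmon20} by quadratic blocks, as in \cite{zhou26}. Our blocks are built from the creation operators of free probability \cite{vdn}, which is what keeps them hard after shuffling.

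\subsection{Notation}

We write $f=\frac1n\sum_if_i$. For a set $B$ of agents, the subscript $B$ denotes the average over $B$, and the absence of a subscript denotes the average over all agents. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants. The symbols $\tilde{\mathcal{O}}$ and $\tilde\Theta$ hide powers of logarithms of the problem parameters, including $n$ and $1/\eps$.

\section{Preliminaries}

\subsection{Compact Submanifold}

The manifold $\M$ is smooth, has dimension $d$ and no boundary, and is $\Gamma$-proximally smooth. The nearest-point projection $\PM$ is then smooth on the tube $U=\{z:\operatorname{dist}(z,\M)\le\Gamma/2\}$. For $z\in U$ and $x=\PM(z)$,
\[
D\PM(z)=(I-S)^{-1}\mathcal{P}_{T_x\M},
\]
where the shape operator $S$ in the direction $z-x$ is symmetric and $\|S\|\le\|z-x\|/\Gamma$ \cite{federer,leobacher}. Put $F_i=f_i\circ\PM$. Then $\nabla F_i=\grad f_i$ on $\M$, and on $U$
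\begin{equation}\label{proj}
\|D\PM(z)\|\le2,\qquad\|\grad f(\PM(z))\|\le\tfrac32\|\nabla F(z)\|.
\end{equation}

\subsection{Network Model}

The graph is static, undirected and connected. Let $B(v,r)$ be the set of agents within $r$ hops of $v$, and let $V^*(r)=\max_v|B(v,r)|$. Fix a root $o$ and a breadth-first tree. Let $\ell_i$ be the depth of agent $i$, and put $D=\max_i\ell_i$, $B_r=B(o,r)$ and $V_r=|B_r|$. Define
\begin{equation}\label{kappa}
\kappa_1=\sum_{r=0}^D\frac1{\sqrt{V_r}},\qquad
\kappa_2=\Big(\sum_{r=0}^D\frac{r+1}{\sqrt{V_r}}\Big)^{1/2}.
\end{equation}

In one round, each agent makes $\mathcal{O}(1)$ oracle calls and sends $\mathcal{O}(1)$ vectors of $\R^N$ to each neighbor. An oracle call at $x\in\M$ returns $\nabla F_i(x)$ or a product $\nabla^2F_i(x)v$. Arithmetic is exact. The tree and the numbers $V_r$ are known.

A point $x\in\M$ is \emph{$\eps$-stationary} if $\|\grad f(x)\|\le\eps$. Our algorithms end with all agents holding the same such point. They therefore meet the criterion of \cite{source} with tolerance $\eps^2$ and no consensus error.

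\subsection{Lipschitz Condition}

\begin{assumption}\label{a1}
Each $F_i$ is $C^2$ with $\|\nabla^2F_i\|\le L$ on $U$. The initial point $x_0\in\M$ satisfies $f(x_0)-\min_\M f\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
Each $F_i$ is $C^3$ with $\|\nabla^3F_i\|\le\rho$ on $U$.
\end{assumption}

By compactness, such constants exist for all $C^2$ and $C^3$ functions, respectively. We measure heterogeneity at each scale by
\[
\delta_r=\max_{x\in\M}\|\nabla^2F_{B_r}(x)-\nabla^2F(x)\|,
\]
and we let $\Lambda_1,\Lambda_2$ be known numbers with
\begin{equation}\label{Lambda}
\Lambda_1\ge L+\sum_{r<D}\delta_r,\qquad\Lambda_2\ge L+\sum_{r<D}(r+1)\delta_r .
\end{equation}

\begin{definition}
The data are \emph{$\delta$-mixed} if, for every ball $B$ of the graph, $\max_\M\|\nabla^2F_B-\nabla^2F\|\le\delta/\sqrt{|B|}$.
\end{definition}

For $\delta$-mixed data we may take
\begin{equation}\label{mixedL}
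\Lambda_1=L+\delta\kappa_1,\qquad\Lambda_2=L+\delta\kappa_2^2 .
\end{equation}

\section{Multiscale Momentum Algorithms}

The root can hear recent information from a small ball, and only old information from a large one. The tracker combines all these scales. Suppose that agent $i$ holds a map $\mathcal{G}_i$, and that step $k$ has evaluation points $y_k^0,\dots,y_k^D$ of increasing age. Agent $i$ forms
\begin{equation}\label{tracker}
\begin{aligned}
m_{i,k}&=\frac{\mathcal{G}_i(y_k^D)}{n}+\sum_{r=\ell_i}^{D-1}\frac{\mathcal{G}_i(y_k^r)-\mathcal{G}_i(y_k^{r+1})}{V_r},\\
s_{i,k}&=m_{i,k}+\sum_{j\text{ child of }i}s_{j,k},
\end{aligned}
\end{equation}
and the root obtains $s_k:=s_{o,k}$. Thus $m_{i,k}$ is a momentum of gradient increments, with $1/V_r$ in place of the usual weights $\beta^r$.

\subsection{Algorithm MMT}

Multiscale Momentum Tracking (MMT) uses
\begin{equation}\label{choice1}
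\mathcal{G}_i=\grad f_i,\qquad y_k^r=x_{k-2r},
\end{equation}
where $x_k=x_0$ for $k<0$.

\begin{algorithm}[h]
\caption{MMT}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\eps$, and the step length $b=\eps/(16\Lambda_1)$.
\FOR{$k=0,1,\dots$}
\STATE Compute $s_k$ by (\ref{tracker}) and (\ref{choice1}).
\STATE If $\|s_k\|\le3\eps/4$, broadcast $x_k$ and stop.
\STATE $x_{k+1}=\PM(x_k-b\,s_k/\|s_k\|)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

One step costs one round. In round $k$, an agent $i$ of depth $\ell$ holds the iterates up to $x_{k-\ell}$ and the vectors $s_{j,k+\ell}$ of its children. It evaluates one new gradient and forms $s_{i,k+\ell}$, which involves only $x_{k+\ell-2r}$ with $r\ge\ell$. It sends this vector to its parent and $x_{k-\ell}$ to its children. The pipeline starts in round $-2D$.

\subsection{Algorithm AMMT}

The accelerated method (AMMT) approximates regularized Newton steps. Fix $x\in\M$ and $0<\mu\le L$, and put $g=\nabla F(x)$ and $H_i=\nabla^2F_i(x)$. The inner iterates $u_k\in\R^N$ vanish for $k<0$. Agents compensate for their delay by extrapolation:
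\begin{equation}\label{choice2}
\begin{aligned}
\mathcal{G}_i(y)&=H_iy,\\
y_k^r&=u_{k-2r-1}+(2r+1)(u_{k-2r-1}-u_{k-2r-2}).
\end{aligned}
\end{equation}
The same pipeline applies, with $u_{k-1}$ in place of $x_k$. By linearity, each agent needs one new product per round. The root updates
\begin{equation}\label{frac}
u_k=-\alpha\sum_{j=0}^ka_j(g+s_{k-j}),\quad\sum_{j\ge0}a_jz^j=(1-\beta z)^{\eta-2},
\end{equation}
with
\begin{equation}\label{param}
\eta=\frac1{2+\ln(\Lambda_2/\mu)},\quad\alpha=\frac{\eta}{160\Lambda_2},\quad(1-\beta)^{2-\eta}=\alpha\mu .
\end{equation}
For $\eta=0$, (\ref{frac}) would be the recursion $m_k=\beta m_{k-1}+g+s_k$, $u_k=\beta u_{k-1}-\alpha m_k$. The small positive $\eta$ adds damping at every time scale, and this absorbs the errors caused by all the delays at once.

Put $\vartheta=\frac14\min\{1-\beta,\frac1{D+1}\}$, and let $k_*$ be the least $k\ge0$ with
\begin{equation}\label{kstar}
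\frac{8L\|g\|}{\eta\mu\vartheta}(1+\vartheta)^{-k}\le\frac{\eps}{24}.
\end{equation}

\begin{algorithm}[h]
\caption{AMMT}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $x=x_0$, $\eps$, $\mu=\sqrt{\rho\eps}$, and $b=\frac12\sqrt{\eps/\rho}$.
\LOOP
\STATE Broadcast $x$ and gather $g$.
\STATE Run (\ref{tracker}), (\ref{choice2}), (\ref{frac}) for $k=0,\dots,k_*$.
\STATE Gather all $Hu_k$. Then gather $H$ applied to a basis of $\mathcal{U}=\operatorname{span}\{u_k,Hu_k:k\le k_*\}$.
\IF{some unit $v\in\mathcal{U}$ has $\langle v,Hv\rangle<-\mu/4$}
\STATE Choose its sign so that $\langle g,v\rangle\le0$, and set $x\leftarrow\PM(x+bv)$.
\ELSIF{$\|u_{k_*}\|>b$}
\STATE $x\leftarrow\PM(x+b\,u_{k_*}/\|u_{k_*}\|)$.
\ELSE
\STATE Broadcast $\PM(x+u_{k_*})$ and stop.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Within each of the two batches in line 4, the vectors are known in advance and can be pipelined. One outer iteration therefore takes $\mathcal{O}(k_*+D+1)$ rounds.

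\section{Convergence Analysis}

\subsection{Technical Lemmas}

The first lemma shows that delay affects only the differences between ball averages and the global average.

\begin{lemma}\label{lem1}
With $\mathcal{E}_r=\mathcal{G}_{B_r}-\mathcal{G}$, the tracker (\ref{tracker}) satisfies
\[
s_k=\mathcal{G}(y_k^0)+\sum_{r<D}\big[\mathcal{E}_r(y_k^r)-\mathcal{E}_r(y_k^{r+1})\big].
\]
\end{lemma}
\begin{proof}
We have $s_k=\sum_im_{i,k}$. Since $\ell_i\le r$ means $i\in B_r$, exchanging the sums gives
\[
s_k=\mathcal{G}(y_k^D)+\sum_{r<D}\big[\mathcal{G}_{B_r}(y_k^r)-\mathcal{G}_{B_r}(y_k^{r+1})\big].
\]
Write $\mathcal{G}_{B_r}=\mathcal{G}+\mathcal{E}_r$. The terms in $\mathcal{G}$ telescope.
\end{proof}

The second lemma shows that the inner loop converges at an accelerated rate unless it exposes negative curvature.

\begin{lemma}\label{lem2}
Let Assumption~\ref{a1} hold and $0<\mu\le L$. If $\langle v,Hv\rangle\ge-\frac\mu4\|v\|^2$ for all $v\in\mathcal{U}$, then
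\[
\|g+(H+\mu I)u_{k_*}\|\le\eps/24 .
\]
In all cases, $\vartheta^{-1}\le C\big(D+\sqrt{\Lambda_2/(\eta\mu)}\big)$.
\end{lemma}
\begin{proof}
Let $u(z)=\sum_{k\ge0}u_kz^k$ as a formal series. The series of $(y_k^r)_k$ is $p_{2r+1}(z)u(z)$, where $p_\tau(z)=z^\tau(1+\tau(1-z))$. Direct expansion gives
\[
p_0=1,\qquad p_\tau-p_{\tau+1}=(\tau+1)z^\tau(1-z)^2 .
\]
By Lemma~\ref{lem1}, the series of $(s_k)$ is $(H+E(z))u(z)$, where
\[
E=-(1-z)^2H+\sum_{r<D}(p_{2r+1}-p_{2r+3})(H_{B_r}-H).
\]
With $w=1-\beta z$ and $\phi=w^{2-\eta}$, the update (\ref{frac}) reads
\begin{equation}\label{zeq}
\big(\phi I+\alpha H+\alpha E\big)u(z)=-\frac{\alpha g}{1-z}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\mathcal{U}$, and put $\tilde H=\Pi H\Pi$. The spectrum of $\tilde H$ lies in $[-\mu/4,L]$, and $\tilde Hu_k=Hu_k$ for $k\le k_*$. We show that $Y=\phi I+\alpha\tilde H+\alpha E$ is invertible on the disc $|z|\le1+\vartheta$.

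Put $\theta=1-\beta$, which is at most $1/2$ by (\ref{param}). On the disc, $\operatorname{Re}w\ge3\theta/4$ and $|w|\le2$. Hence $\phi$ is analytic there, and
\[
|\phi|\ge\tfrac9{16}\alpha\mu,\qquad|\arg\phi|\le\pi-\eta\pi/2 .
\]
For $\lambda\ge0$, the second bound gives $|\phi+\alpha\lambda|\ge|\phi|\sin(\eta\pi/2)\ge\eta|\phi|$. For $-\mu/4\le\lambda<0$, the first gives $|\phi+\alpha\lambda|\ge\frac59|\phi|\ge\eta|\phi|$. Since $\tilde H$ is symmetric,
\begin{equation}\label{margin}
\|(\phi I+\alpha\tilde H)^{-1}\|\le1/(\eta|\phi|).
\end{equation}
Next, $|z|^j\le2$ for $j\le2D$, so $|p_{2r+1}-p_{2r+3}|\le10(r+1)|1-z|^2$. Also $\beta|1-z|=|w-\theta|\le|w|$, because $\operatorname{Re}w\ge\theta/2$. Therefore
\[
\|E\|\le10\Lambda_2|1-z|^2\le40\Lambda_2|w|^2\le80\Lambda_2|\phi| ,
\]
that is, $\alpha\|E\|\le\eta|\phi|/2$. Together with (\ref{margin}), this gives $\|Y^{-1}\|\le2/(\eta|\phi|)\le4/(\eta\alpha\mu)$ on the disc.

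Define $\tilde u$ by $(1-z)\tilde u(z)=-\alpha Y(z)^{-1}g$. By Cauchy's estimate,
\[
\|\tilde u_k-\tilde u_{k-1}\|\le\frac{4\|g\|}{\eta\mu}(1+\vartheta)^{-k}.
\]
So $\tilde u_k$ converges to $-\alpha Y(1)^{-1}g=-(\tilde H+\mu I)^{-1}g$. Summing the tail and using $\|\tilde H+\mu I\|\le2L$, we see that $\|g+(\tilde H+\mu I)\tilde u_k\|$ is at most the left side of (\ref{kstar}). Up to order $k_*$, (\ref{zeq}) remains true with $\tilde H$ in place of $H$ and $E$ unchanged. As $Y(0)$ is invertible, $\tilde u_k=u_k$ for $k\le k_*$. This proves the first claim.

Finally, $\theta^{-1}\le(160\Lambda_2/(\eta\mu))^{1/2+\eta/3}$, while $(\Lambda_2/\mu)^\eta\le e$ and $(160/\eta)^\eta\le C$. This proves the second claim.
\end{proof}

\subsection{Convergence Rates}

The next two theorems hold for every assignment of functions to agents.

\begin{theorem}\label{thm1}
Let Assumption~\ref{a1} hold and $0<\eps\le L\Gamma$. Then MMT returns an $\eps$-stationary point within $35\Lambda_1\Delta\eps^{-2}+3D+1$ rounds, using gradients only.
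\end{theorem}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1} and~\ref{a2} hold and $0<\eps\le\min\{L^2/\rho,\rho\Gamma^2\}$. Then AMMT returns an $\eps$-stationary point within
\[
\tilde{\mathcal{O}}\bigg(\Big(D+\frac{\sqrt{\Lambda_2}}{(\rho\eps)^{1/4}}\Big)\Big(1+\frac{\sqrt\rho\,\Delta}{\eps^{3/2}}\Big)\bigg)
\]
rounds. The leading term as $\eps\to0$ is $\sqrt{\Lambda_2}\,\rho^{1/4}\Delta\eps^{-7/4}$.
\end{theorem}

Both are proved in Appendix~\ref{appA}. We now show that mixing needs no similarity between individual functions.

\begin{theorem}\label{thm3}
Assign $n$ given functions to the agents by a uniformly random permutation. In each of the following cases, the data are $\delta$-mixed with probability at least $1-\gamma$.

(i) Assumptions~\ref{a1} and~\ref{a2} hold, $\M$ contains a $\xi$-net of size $\mathcal{N}$ for $\xi=\min\{\Gamma/2,L/(\rho\sqrt n)\}$, and
\[
\delta=L\Big(2+\sqrt{32\ln(2Nn^2\mathcal{N}/\gamma)}\Big).
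\]

(ii) $F_i=F^0+\mathcal{T}(A_i)$, where the $A_i$ are symmetric $N'\times N'$ matrices of norm at most $1$, the map $\mathcal{T}$ is linear with $\max_\M\|\nabla^2\mathcal{T}(A)\|\le L'\|A\|$, and
\[
\delta=L'\sqrt{32\ln(2N'n^2/\gamma)}.
\]
\end{theorem}

The proof is in Appendix~\ref{appB}. A fixed compact manifold has nets of size $\mathcal{O}(\xi^{-d})$, so (i) gives $\delta=\tilde{\mathcal{O}}(L\sqrt d)$.

\subsection{Lower Bounds}

We use a network version of the class in \cite{carmon20}.

\begin{definition}
In a \emph{zero-respecting} algorithm, each agent has a set of known coordinates, initially the support of $x_0$. Its query points, query directions and output are supported in this set. Each oracle answer adds its support to the set, and each round adds the sets of the neighbors.
\end{definition}

We allow randomization, messages of any size and any finite number of oracle calls per round. On a sphere centered at the origin, this class contains MMT, AMMT and the method of \cite{source} started at $x_0$, since they only form linear combinations.

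\begin{theorem}\label{thm4}
Fix a connected graph, an integer $r\ge0$ with $64V^*(r)\le n$, and $L,\rho,\Delta>0$. Let $\eps$ be sufficiently small in terms of $n,L,\rho,\Delta$. For each case below, there are a sphere of radius at least $1$ and $n$ functions on it with two properties. A random assignment is $L$-mixed with probability at least $1-1/n$. For every assignment, every zero-respecting algorithm needs at least $K$ rounds before some agent can output an $\eps$-stationary point.

(i) The functions satisfy Assumption~\ref{a1}, and
\[
K=\frac{c}{(\ln n)^{3/2}}\cdot\frac{r+1}{V^*(r)^{1/2}}\cdot\frac{L\Delta}{\eps^2}.
\]

(ii) The functions satisfy Assumptions~\ref{a1} and~\ref{a2}, and
\[
K=\frac{c}{(\ln n)^{5/4}}\cdot\frac{r+1}{V^*(r)^{1/4}}\cdot\frac{L^{1/2}\rho^{1/4}\Delta}{\eps^{7/4}}.
\]
The dimension and radius of the sphere depend on all the parameters.
\end{theorem}

The proof is in Appendix~\ref{appC}. Call the graph \emph{$C_0$-homogeneous} if $V^*(r)\le C_0|B(v,r)|$ for all $v$ and $r$. Every vertex-transitive graph is $1$-homogeneous.

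\begin{corollary}\label{cor}
Fix a $C_0$-homogeneous graph with $n\ge64$. Consider zero-respecting algorithms on $L$-mixed problems, in the worst case over spheres of radius at least $1$ and of any dimension. For small $\eps$, the optimal number of rounds is
\[
\tilde\Theta\big(\kappa_1L\Delta\eps^{-2}\big)
\]
under Assumption~\ref{a1}, and
\[
\tilde\Theta\big(\kappa_2L^{1/2}\rho^{1/4}\Delta\eps^{-7/4}\big)
\]
under Assumptions~\ref{a1} and~\ref{a2}. The constants depend only on $C_0$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm1} and~\ref{thm2} and (\ref{mixedL}). Let $r_*$ be the largest $r$ allowed in Theorem~\ref{thm4}. For $j=1,2$, put $X_j=\max_{r\le r_*}(r+1)^jV^*(r)^{-1/2}$.

Every ball of radius $r_*+1$ has more than $n/(64C_0)$ agents. Packing such balls along a shortest path gives $D+1\le192C_0(r_*+1)$. Also $V_r\ge V^*(\min\{r,r_*\})/C_0$. Hence $(r+1)^jV_r^{-1/2}\le CC_0^{5/2}X_j$ for all $r\le D$. Dividing by $r+1$ and summing gives $\kappa_j^j\le CC_0^{5/2}X_j\ln n$. Apply Theorem~\ref{thm4} at the maximizing $r$.
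\end{proof}

\section{Examples}

\subsection{Networks}

Every connected graph has $V_r\ge r+1$ for $r\le D$. Hence $\kappa_1\le2(D+1)^{1/2}$ and $\kappa_2\le(D+1)^{3/4}$. The diameter bound $D=\mathcal{O}(\chi^{1/2}\log n)$ \cite{chung} gives the first row of Table~\ref{summary}.

A periodic grid of fixed dimension $\nu$ with equal sides has $V_r\asymp(r+1)^\nu$ for $r\le D\asymp n^{1/\nu}$. Substitution in (\ref{kappa}) gives the other rows. The critical dimension is two for the rate $\eps^{-2}$ and four for the rate $\eps^{-7/4}$. On a three-dimensional grid, for instance, the size of the network does not affect the first rate, but by Corollary~\ref{cor} it must affect the second.

\subsection{Data}

The eigenvalue problem has $f_i(x)=-\frac12\operatorname{tr}(x^\top A_ix)$ on the Stiefel manifold, where $A_i$ is the local covariance matrix. This is linear in $A_i$. After normalization, Theorem~\ref{thm3}(ii) applies, and no net of the manifold is needed.

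The algorithms also handle data that are not mixed. The identity $F_B-F=(1-|B|/n)(F_B-F_{B^c})$ gives $\delta_r\le2L(1-V_r/n)$. So one may always take
\[
\Lambda_1=L+\frac{2L}n\sum_i\ell_i,\qquad\Lambda_2=L+\frac Ln\sum_i\ell_i(\ell_i+1).
\]
For an arbitrary assignment, the two network factors are thus controlled by the mean and the root-mean-square distance to the root.

\section{Conclusion}

For mixed data, momentum tracking on a compact submanifold attains rates governed by volume growth, which can be polynomially better than those governed by the spectral gap. On homogeneous networks, these rates are optimal up to logarithms among zero-respecting algorithms, in the worst case over spheres.

The lower bounds do not establish optimality on one fixed manifold. We also do not know whether the factor $\sqrt d$ can be avoided in the complexity for random assignments of general functions. Finally, the algorithms need a root, a static tree and memory of past iterates. It would be useful to obtain the same rates without a distinguished agent.

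\appendix

\subsection{Proofs for Theorems~\ref{thm1} and~\ref{thm2}}\label{appA}

In both algorithms $b\le\Gamma/2$. Every segment of length at most $b$ that starts on $\M$ therefore lies in $U$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
By (\ref{proj}), consecutive iterates are joined by a curve in $\M$ of length at most $2b$. Integrating along these curves in Lemma~\ref{lem1} gives
\[
\|s_k-\grad f(x_k)\|\le4b\sum_{r<D}\delta_r\le\eps/4 .
\]
So the output is $\eps$-stationary. If the algorithm does not stop at step $k$, then
\[
\begin{aligned}
f(x_{k+1})&=F(x_k-bs_k/\|s_k\|)\\
&\le f(x_k)-b(\|s_k\|-\eps/4)+Lb^2/2\\
&\le f(x_k)-\tfrac{15}{32}b\eps .
\end{aligned}
\]
There are at most $35\Lambda_1\Delta\eps^{-2}$ such steps. Starting the pipeline, the last test and the final broadcast take $3D+1$ more rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We have $\mu\le L$, $\mu b=\eps/2$ and $\rho b^2=\eps/4$. A negative-curvature step changes $f$ by at most
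\[
-\mu b^2/8+\rho b^3/6=-b\eps/48 .
\]
In the other two cases, Lemma~\ref{lem2} applies. Write $u=u_{k_*}$ and $e=g+(H+\mu I)u$. Then $\|e\|\le\eps/24$ and $\langle u,(H+\mu I)u\rangle\ge0$.

Suppose that $\|u\|>b$, and put $t=b/\|u\|\in(0,1)$. Then
\[
\begin{aligned}
&t\langle g,u\rangle+\tfrac{t^2}2\langle u,Hu\rangle\\
&\quad=t\langle e,u\rangle-\big(t-\tfrac{t^2}2\big)\langle u,(H+\mu I)u\rangle-\tfrac{\mu b^2}2\\
&\quad\le b\eps/24-b\eps/4 .
\end{aligned}
\]
The Taylor remainder is at most $b\eps/24$, so $f$ decreases by at least $b\eps/6$.

Suppose that $\|u\|\le b$. Then
\[
\|\nabla F(x+u)\|\le\|e\|+\mu b+\rho b^2/2\le2\eps/3 ,
\]
and the output is $\eps$-stationary by (\ref{proj}).

Hence there are at most $1+96\sqrt\rho\,\Delta\eps^{-3/2}$ outer iterations. At each of them $f(x)-\min f\le\Delta$. Comparing with a step of length $b$ along $-g$ gives $\|g\|\le\Delta/b+Lb/2$. Thus $k_*=\tilde{\mathcal{O}}(\vartheta^{-1})$, and the second claim of Lemma~\ref{lem2} finishes the proof.
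\end{proof}

\subsection{Proof for Theorem~\ref{thm3}}\label{appB}

We use the matrix Hoeffding inequality \cite{tropp}, which remains valid for sampling without replacement \cite{gross}. Let $A_1,\dots,A_n$ be symmetric $N'\times N'$ matrices of norm at most $1$, with average $\bar A$. If $B$ is a uniformly random subset of a given size, then
\[
\Pr\big(\|A_B-\bar A\|\ge t/\sqrt{|B|}\big)\le2N'e^{-t^2/32}.
\]
The graph has at most $n^2$ distinct balls, and each receives a uniformly random subset of the functions. A union bound proves (ii).

For (i), apply the same bound to $\nabla^2F_i(x')/L$ at each point $x'$ of the net. Any $x\in\M$ is joined to some $x'$ by a segment in $U$ of length at most $\xi$. Along it, $\nabla^2F_B-\nabla^2F$ changes by at most $2\rho\xi\le2L/\sqrt{|B|}$. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm4}}\label{appC}

The coordinates of the hard instance are indexed by words. An agent can append only its own letter, and progress requires a constant fraction of all words. Most words cannot be spelled by a short walk in the network.

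\emph{Step 1: One block.}
Put $M=64V^*(r)\le n$. Divide the $n$ functions into $M$ types as evenly as possible, and let $p\in\R^M$ be the vector of type frequencies. Then $p_a\le2/M$ and $\|p\|^2\ge1/M$.

Fix an integer $J\ge1$. A block has one coordinate for each word of length at most $J$ over $\{1,\dots,M\}$. Write a block as $(x^0,\dots,x^J)$ according to word length, so that $x^0$ is a scalar. Put $y^j=x^j$ for $j\in\{0,J\}$ and $y^j=\sqrt J\,x^j$ otherwise.

Let $S_a$ append the letter $a$ to a word, and put $S(v)=\sum_av_aS_a$. The $S_a$ are isometries with orthogonal ranges, so
\begin{equation}\label{free}
\|S(v)y^j\|=\|v\|\,\|y^j\|\qquad(j<J).
\end{equation}
Put $S=S(p)/\|p\|$, $\psi^0=1$ and $\psi^j=S\psi^{j-1}$. Each $\psi^j$ is a unit vector, and every squared entry of $\psi^J$ is at most $(4/M)^J$. Define
\[
Q_a=\sum_{j=1}^J\Big(\|y^j\|^2+\|y^{j-1}\|^2-\frac2{\|p\|}\langle y^j,S_ay^{j-1}\rangle\Big).
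\]
The average over all agents is
\[
Q=\sum_ap_aQ_a=\sum_{j=1}^J\|y^j-Sy^{j-1}\|^2 .
\]
It vanishes exactly when $y$ is a multiple of $\psi=(\psi^0,\dots,\psi^J)$.

\emph{Step 2: The chain.}
Fix a smooth nonincreasing $\Psi$ with $\Psi=1$ on $(-\infty,1/4]$ and $\Psi=0$ on $[1/2,\infty)$. Put $h(v)=\Psi(\|v-\psi^J\|^2)$. Fix a smooth $\Phi\ge0$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-2,2]$. For $x=(x_1,\dots,x_T)$ made of $T$ blocks, define $G_a=q_a+\mathcal{B}$, where
\[
\begin{aligned}
q_a(x)&=\sum_{t=1}^T\Big(C_1JQ_a(y_t)+\tfrac12(x_t^0)^2\Big),\\
\mathcal{B}(x)&=-\Phi(x_1^0)-\sum_{t=2}^Th(x_{t-1}^J)\Phi(x_t^0),
\end{aligned}
\]
and $C_1$ is a large absolute constant. Let $q$ and $G$ be the averages with weights $p_a$.

The form $q$ is positive definite, and $\|\nabla^2q_a\|\le\Theta:=CJ^2\sqrt M$. The terms of $\mathcal{B}$ involve disjoint coordinates, so $\|\nabla^2\mathcal{B}\|,\|\nabla^3\mathcal{B}\|\le C$. Moreover $-CT\le\mathcal{B}\le0$ and $\|\nabla\mathcal{B}\|\le C\sqrt T$. In particular, $G(0)-\inf G\le CT$.

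We claim that
\begin{equation}\label{claim}
\|\nabla G(x)\|\le1/8\quad\Longrightarrow\quad h(x_t^J)=1\ \text{ for all }t .
\end{equation}
Fix $t$, and put $\sigma^2=JQ(y_t)$ and $y'=y_t-x_t^0\psi$. Since $y'^0=0$ and $S$ is an isometry, the Cauchy--Schwarz inequality gives $\|y'^j\|\le\sigma$ for all $j$. In the $x$-coordinates, $y'$ therefore has norm at most $\sqrt2\sigma$. The derivative of $G$ along $y'$ is at least $2C_1\sigma^2-C\sigma$, where $C$ depends only on $\Phi$ and $\Psi$. For $C_1$ large, this forces
\begin{equation}\label{stiff}
\|x_t^J-x_t^0\psi^J\|\le\sigma\le1/8 .
\end{equation}
Assume inductively that $t=1$ or $h(x_{t-1}^J)=1$. The direction $\psi$ in block $t$ has norm at most $\sqrt3$ in the $x$-coordinates. The derivative of $G$ along it is
\[
x_t^0-\Phi'(x_t^0)-2\Phi(x_{t+1}^0)\Psi'(\|x_t^J-\psi^J\|^2)\big(\langle x_t^J,\psi^J\rangle-1\big),
\]
where the last term is absent for $t=T$. Suppose that $|x_t^0-1|\ge1/4$. Then $x_t^0-\Phi'(x_t^0)$ has magnitude at least $1/4$ and the sign of $x_t^0-1$. By (\ref{stiff}), the last term is zero or has that same sign. This is impossible, because $\sqrt3/8<1/4$. Hence $\|x_t^J-\psi^J\|<3/8$, which proves (\ref{claim}).

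\emph{Step 3: Transfer to a sphere.}
Fix a smooth odd $\zeta$ with $\zeta'>0$ on $(-1/2,1/2)$ and $\zeta=1$ on $[1/2,\infty)$. On the sphere $\omega^2+\|x\|^2=R^2$, put
\[
\hat G_a(\omega,x)=\zeta(\omega/R)\big(G_a(x)-\Theta R^2\big),
\]
and start at $(R,0)$. The radius $R$ is taken large after all other parameters are fixed. Since $G\le\Theta R^2/2$ on the sphere, the average $\hat G$ has initial gap at most $CT$.

The function $\hat G$ is odd in $\omega$, so it suffices to bound its gradient for $\omega\ge0$. If $\omega\ge R/2$, every vector $v$ is the $x$-component of a tangent vector of norm at most $2\|v\|$. Hence $\|\grad\hat G\|\ge\|\nabla G(x)\|/2$ there.

If $0\le\omega\le R/2$, use the tangent vector $R^{-2}(-\|x\|^2,\omega x)$, which has norm at most $1$. With $s=\omega/R$, the derivative of $\hat G$ along it is
\[
\zeta'(s)\frac{(\Theta R^2-G)\|x\|^2}{R^3}+s\zeta(s)\frac{\langle\nabla G(x),x\rangle}{R}.
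\]
Here $\|x\|^2\ge3R^2/4$. Since $q$ is positive definite and $\nabla\mathcal{B}$ is bounded, both fractions tend to infinity with $R$, uniformly in the region. Also $\zeta'(s)+s\zeta(s)$ has a positive minimum on $[0,1/2]$. So the derivative exceeds $1$ for large $R$. With (\ref{claim}), we obtain
\begin{equation}\label{claim2}
\|\grad\hat G(\omega,x)\|\le1/16\quad\Longrightarrow\quad h(x_T^J)=1 .
\end{equation}

On this sphere $\Gamma=R$ and $\PM(z)=Rz/\|z\|$, so $\|D^j\PM\|\le CR^{1-j}$ on $U$ for $j\le3$. By the chain rule, $\zeta\cdot(q_a-\Theta R^2)$ composed with $\PM$ has second derivative at most $C\Theta$ and third derivative at most $C\Theta/R$. For $\zeta\cdot\mathcal{B}$, both are at most $C+o(1)$ as $R\to\infty$. Thus, for large $R$,
\[
\|\nabla^2(\hat G_a\circ\PM)\|\le C\Theta,\qquad\|\nabla^3(\hat G_a\circ\PM)\|\le C .
\]
The type enters only through $S_a$, and it does so linearly. By (\ref{free}), Theorem~\ref{thm3}(ii) applies with
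\[
A_a=\begin{pmatrix}0&e_a^\top\\e_a&0\end{pmatrix},\qquad N'=M+1,\qquad L'=C\Theta .
\]
A random assignment is therefore $C\Theta\sqrt{\ln n}$-mixed with probability at least $1-1/n$.

\emph{Step 4: Counting rounds.}
Fix any assignment and any run of a zero-respecting algorithm. The \emph{mass} of a set of words of length $J$ is the sum of the corresponding squared entries of $\psi^J$. Block $t$ \emph{opens} when some agent first knows a set of its words of mass greater than $1/4$. Let $\tau_t$ be the number of rounds completed at that moment, and let $\tau_0=0$. Before block $t$ opens, every point supported on the known set of one agent has $\|x_t^J-\psi^J\|^2\ge3/4$, so $h$ vanishes near $x_t^J$. By (\ref{claim2}), a stationary output requires block $T$ to be open.

The vector $\nabla(\hat G_a\circ\PM)(z)$ is a linear combination of $z$, the $\omega$-axis and $\nabla G_a(x)$, where $(\omega,x)=\PM(z)$. A Hessian-vector product is a derivative of this vector within the known coordinates, so it obeys the same support restrictions. Consequently, while block $t$ is closed, an oracle call of type $a$ can reveal only the following new words in it:
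\begin{itemize}
\item the word $wa$, where $w$ is known;
\item the word $w$, where $wa$ is known;
\item the empty word, provided that $t=1$ or block $t-1$ is open.
\end{itemize}
In particular, no word of block $t>1$ is known before block $t-1$ opens.

The following invariant holds up to and including the operation that opens block $t$. If agent $v$ knows a word $a_1\cdots a_j$ after $\tau$ rounds, then there are agents $i_1,\dots,i_j$ of types $a_1,\dots,a_j$ such that, with $i_{j+1}=v$,
\begin{equation}\label{walk}
\sum_{l=1}^j\operatorname{dist}(i_l,i_{l+1})\le\tau-\tau_{t-1}.
\end{equation}
Indeed, appending a letter appends $v$ to the sequence at no cost. Deleting a letter preserves (\ref{walk}) by the triangle inequality. A message increases the left side by at most one.

Suppose that $\tau_t-\tau_{t-1}\le J(r+1)/\log_2n$. In a sequence of length $J$ satisfying (\ref{walk}), at most $J/\log_2n$ steps are longer than $r$. Count these sequences backward from $v$. There are at most $2^J$ choices for the positions of the long steps, at most $n$ choices for each long step, and at most $V^*(r)$ for each other step. So there are at most
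\[
2^J\,n^{J/\log_2n}\,V^*(r)^J=(4V^*(r))^J
\]
sequences. The words known to $v$ then have mass at most $(16V^*(r)/M)^J\le1/4$. This holds for every $v$, a contradiction. Summing over the blocks gives
\begin{equation}\label{rounds}
\tau_T\ge TJ(r+1)/\log_2n .
\end{equation}

\emph{Step 5: Scaling.}
On the sphere of radius $\lambda R\ge1$, give each agent of type $a$ the function $16\eps\lambda\,\hat G_a(\cdot/\lambda)$. By (\ref{claim2}), an $\eps$-stationary output needs the number of rounds in (\ref{rounds}). By Step 3, Assumption~\ref{a1} and the mixing claim hold if
\[
C\eps J^2\sqrt{M\ln n}\le L\lambda,\qquad C\eps\lambda T\le\Delta .
\]
Assumption~\ref{a2} holds if also $C\eps\le\rho\lambda^2$.

For (i), take $J=1$ and $\lambda=C\eps\sqrt{M\ln n}/L$. For (ii), take $\lambda=\sqrt{C\eps/\rho}$ and the largest admissible $J$, which is of order $L^{1/2}(\rho\eps M\ln n)^{-1/4}$. In both cases take the largest admissible $T$, which is of order $\Delta/(\eps\lambda)$. These integers are positive for small $\eps$. Substituting them and $M=64V^*(r)$ into (\ref{rounds}) proves the theorem. \hfill$\square$

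\end{document}
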